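# The Complexity Gap of Probabilistic Reasoning Goes Both Ways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic neurosymbolic techniques run two kinds of solvers on their prior knowledge. Counting solvers (`PQE`) compute losses, and optimization solvers (`MPE`) compute predictions. Counting is usually regarded as the harder task, so that a language tractable for counting is expected to be tractable for optimization. We study what each task yields about the other, for arbitrary theories on $n$ variables.

We construct a succinct language on which `PQE` is computable in polynomial time to $\Omega(n)$ significant bits, while `MPE` is NP-hard. This order of precision is the highest possible short of exactness, since $14n$ bits already yield exact `PQE`. We then show that exact `PQE` solves `MPE` in time $2^{n/2}$, up to polynomial factors, and that no black-box reduction is faster. Conversely, `MPE` approximates one plus the semantic loss within a factor $O(\sqrt n)$, and improving the exponent $1/2$ is NP-hard on languages that are tractable for `MPE`.

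**Keywords:** Neurosymbolic, Probabilistic reasoning, Weighted model counting, Computational complexity

## 1 Introduction

In informed classification, a neural network gives one probability to each label, and a propositional theory says which combinations of labels are valid. Training with the semantic loss [2] requires the probability that the theory holds. This is a **counting** problem, Probabilistic Query Evaluation (`PQE`). Predicting a valid output [3] requires the most probable valid combination. This is an **optimization** problem, Most Probable Explanation (`MPE`).

Ledaguenel, Hudelot and Khouadjia [1] mapped the complexity of these problems on the representation languages used in the field. Their map has two nested regions. Each language on it that is tractable for counting is tractable for optimization, whereas hierarchical and matching constraints are tractable for optimization only. They call the difference the **complexity gap**, and they ask for it to be better understood.

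Is this nesting a law, or a feature of the languages examined so far? Toda's theorem [4] does not answer the question, because its reduction does not stay inside a given language. The usual argument that does stay inside is to sharpen the probabilities until the best state dominates the count. That argument finds a nearly optimal state, but it needs exponentially long numbers to find an optimal one.

The converse question matters as well. When only optimization is tractable, it is common to estimate the loss from randomly perturbed `MPE` calls [9]. One would like to know the best guarantee that any such method can offer.

Section 2 gives definitions. Section 3 studies what counting yields about optimization, and Section 4 studies the converse. Section 5 gathers the results in a map. Full proofs are in Section 6, related work is in Section 7, and open questions are in Section 8.

Our contributions are as follows.

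- The nesting fails for counting with a linear number of significant bits, unless P = NP (Theorem 1). A larger linear number of bits is equivalent to exact counting (Proposition 2).
- Exact counting gives a quadratic speed-up over exhaustive search for `MPE` (Theorem 3). Unconditionally, no black-box use of it gives more (Theorem 4).
- The best exponent for approximating the semantic loss from `MPE`-tractability alone is $1/2$, unless NP = RP (Proposition 6 and Theorem 7).

One case remains open. For *exact* `PQE` we rule out every black-box proof of the nesting, but we do not construct an unrelativized counterexample. Remark 2 describes an obstacle to doing so.

## 2 Preliminaries

### 2.1 Knowledge representation

We use the framework of [1]. A **state** on $n$ variables is a vector $y\in\{0,1\}^n$. A **propositional language** is a set of strings called **theories**. Each theory $\kappa$ has some number $n$ of variables and accepts a set of states $S=S(\kappa)$, which we assume to be nonempty. A language is **succinct** if $|\kappa|$ is polynomially bounded in $n$.

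We write `d-DNNF` for deterministic decomposable circuits in negation normal form [5]. They include ordered binary decision diagrams and are closed under disjoint union. Probabilities, marginals and entropies can be computed on them in polynomial time.

### 2.2 Probabilistic reasoning

Let $p\in(0,1)^n$ be a rational vector. We write $|p|$ for the total binary length of its numerators and denominators, and $r_i=p_i/(1-p_i)$ for its **odds**. Define

$$
P_p(y)=\prod_i p_i^{y_i}(1-p_i)^{1-y_i},\qquad
g_S(p)=P_p(S)=\sum_{y\in S}P_p(y),\qquad
Z_S(r)=\sum_{y\in S}r^y,
$$

where $r^y=\prod_i r_i^{y_i}$. Both $g_S$ and $Z_S$ are multilinear polynomials with integer coefficients, and $Z_S(r)=g_S(p)\prod_i(1+r_i)$. The probability of every event is a multiple of $1/D$, where $D\le 2^{|p|}$ is the product of the denominators of $p$.

**Counting.** `PQE` asks for $P_p(S)$. The **semantic loss** is $\ell=-\ln P_p(S)$. Entropy Query Evaluation (`EQE`) asks for the entropy of $P_p$ conditioned on $S$. This entropy equals

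$$
\ln P_p(S)-\sum_i\big(\mu_i\ln p_i+(1-\mu_i)\ln(1-p_i)\big),
$$

where $\mu_i$ is the conditional probability that $y_i=1$. It is therefore determined by $n+1$ values of $g_S$.

**Optimization and enumeration.** `MPE` asks for a state of $S$ that maximizes $P_p$. `ThreshEnum` asks for all $y\in S$ with $P_p(y)>t$, for a given rational $t$.

A language is **tractable** for a problem if the problem can be solved in time polynomial in the length of the input, including $|p|$. For `ThreshEnum`, the time may also depend polynomially on the length of the output. Variables can be forced by extreme probabilities, so `MPE`-tractability implies `ThreshEnum`-tractability by Lawler's method [6].

We will use two elementary lemmas.

**Lemma 1.** The following translations take polynomial time.

(a) Given $w\in\mathbb Z^n$, one can compute $p$ and $t$ with two properties. First, $w\cdot y>w\cdot y'$ implies $P_p(y)>P_p(y')$. Second, $P_p(y)>t$ holds iff $w\cdot y\ge0$.

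(b) Given $p$, one can compute $w\in\mathbb Z^n$ such that $P_p(y)>P_p(y')$ implies $w\cdot y>w\cdot y'$.

*Proof.* (a) Let $W=1+\sum_i|w_i|$, $\eta=1/(4W^2)$ and $r_i=1+\eta w_i$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, we have $|\ln r^y-\eta\, w\cdot y|\le\eta/4$. This gives the first property. The second holds with $t=(1-\eta/2)\prod_i(1-p_i)$, because $e^{-3\eta/4}\le1-\eta/2<e^{-\eta/4}$.

(b) The logarithms of two distinct state probabilities differ by at least $2^{-|p|-1}$. It suffices to take integers $w_i$ within distance $1$ of $n2^{|p|+2}\ln r_i$. ∎

**Lemma 2.** With $(n+1)^2$ exact `PQE` calls of polynomial length, one can evaluate $g_S$ or $Z_S$ at any point $u+\mathrm iv$ with $u,v\in\mathbb Q^n$. In particular, one can test whether a state belongs to $S$.

*Proof.* Let $F$ be either polynomial. Then $F(\tfrac12+s(u-\tfrac12)+tv)$ has degree at most $n$ in each of $s$ and $t$. On a small enough rational grid around $(0,0)$, the argument of $F$ lies in $(0,1)^n$, where one `PQE` call evaluates $F$. Interpolate, and substitute $(s,t)=(1,\mathrm i)$. For a state $y$, the value $g_S(y)$ is $1$ if $y\in S$ and $0$ otherwise. ∎

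## 3 From counting to optimization

**Remark 1.** The folklore argument mentioned in the introduction goes as follows. Raise all odds to the power $\lceil n/\varepsilon\rceil$, and fix the variables one at a time, always keeping the heavier half of $S$. The final state carries at least a fraction $2^{-n}$ of the sharpened weight. Its original probability is therefore within a factor $2^{\varepsilon}$ of the optimum. The cost is polynomial in $1/\varepsilon$. The lower bounds in this section concern `MPE` and `ThreshEnum` as defined in [1], where exact answers are required.

### 3.1 Counting with high precision

A fully polynomial approximation scheme guarantees $O(\log n)$ significant bits in polynomial time. We show that even a linear number of bits does not make optimization tractable.

**Theorem 1.** There are a constant $c>0$ and a succinct language with the following properties.

1. Given $\kappa$ and $p$, one can compute in deterministic polynomial time a `d-DNNF` accepting a set $S'\subseteq S$ such that
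$$P_p(S\setminus S')\le2^{-cn}P_p(S').$$
Hence `PQE` is computable in polynomial time with relative error $2^{-cn}$, and `EQE` with additive error $O(n2^{-cn})$.
2. `MPE` is NP-hard, and `ThreshEnum` is intractable unless P = NP.

*Proof idea.* States are pairs of integers $(a,b)$. All pairs with $a<b$ are valid, and the solutions of a formula are encoded on the diagonal $a=b$. Optimization can select the diagonal. However, a product distribution of subexponential description length gives negligible relative mass to all encoded solutions except at most one, which a decoder finds. The complete proof is in Section 6.1.

The next result shows that only the constant $c$ separates this precision from exactness.

**Proposition 2.** If `PQE` is computable on a language in polynomial time with additive error $2^{-14n}$, then the language is exactly `PQE`-tractable.

*Proof idea.* Extrapolation gives approximate values of $g_S$ at roots of unity. These determine $g_S$ modulo small primes, and the Chinese remainder theorem concludes. The complete proof is in Section 6.2.

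### 3.2 Exact counting

With membership tests alone, `MPE` takes about $2^n$ steps. Exact counting does better.

**Theorem 3.** There is a zero-error algorithm that solves `MPE` in expected time $2^{n/2}\,\mathrm{poly}(n,|p|)$ and accesses the theory only through exact `PQE` calls of polynomial length. Thus, on every `PQE`-tractable language, `MPE` is solvable in expected time $2^{n/2}\,\mathrm{poly}(n,|\kappa|,|p|)$.

*Proof idea.* We count the valid states whose weight has a given residue modulo a random prime of size about $2^{n/2}$. We then list and subtract the false positives. The complete proof is in Section 6.3.

To state the matching lower bound, we describe all algorithms that work in this way.

**Definition 1.** A **black-box reduction** is a randomized algorithm that receives $n$ and $p$, but not $S$. It adaptively chooses rational vectors $q\in[0,1]^n$ and receives the exact values $g_S(q)$. Its **cost** is the largest possible total length $\sum|q|$ of its queries. All other computation is free.

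The cost is at most the running time. Membership tests are queries, and an `EQE` call can be simulated with $n+1$ queries. The length of queries has to be charged, since a single exponentially long query reveals all of $S$.

**Theorem 4.** Let $n\ge4$ and $N=2^{\lfloor n/2\rfloor}$. There is a vector $p$, with $O(n)$ bits per coordinate, such that every black-box reduction of cost $T$ solves `MPE` at $p$, on some nonempty set $S$, with probability at most

$$\frac1N+3\sqrt{\frac TN}.$$

In particular, success probability $2/3$ requires cost $\Omega(2^{n/2})$. The same bound holds for `ThreshEnum`, even when the output is a single state.

*Proof idea.* We take $S$ to be a random strictly triangular $N\times N$ matrix with one diagonal entry added. The answers carry little information about a typical row. A telescoping sum of entropies also shows that, in a typical row, the random entries mask the diagonal entry. The complete proof is in Section 6.4.

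**Corollary 5.** Relative to some oracle, there is a succinct language that is exactly `PQE`- and `EQE`-tractable, but is neither `MPE`- nor `ThreshEnum`-tractable.

*Proof.* Take one theory for each $n$, accepting a set $S_n$, and let the oracle evaluate the polynomials $g_{S_n}$. Consider the polynomial-time oracle machines for the two problems one after another. For each machine, choose a large $n$ for which $S_n$ is still undefined. Set $S_{n'}=\{0^{n'}\}$ for every other undefined $n'$ up to the running time of the machine. By Theorem 4, the machine fails on some choice of $S_n$, which we fix. ∎

**Remark 2.** Exact counting algorithms usually produce an arithmetic circuit for $Z_S$ with integer constants. For such languages, `MPE` reduces to `PosSLP`, the problem of deciding the sign of an integer given by a circuit [8].

Indeed, put $R=2^{n+1}$. For integer $w$ and $\theta$, we have $\max_{y\in S}w\cdot y\ge\theta$ iff $Z_S(R^{w_1},\dots,R^{w_n})\ge R^{\theta}$. Repeated squaring gives small circuits for the numerators and denominators of both sides. An exact version of Theorem 1 obtained through circuits would therefore make `PosSLP` NP-hard under Turing reductions. To our knowledge, this is an open problem.

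## 4 From optimization to counting

Let $\gamma_1,\dots,\gamma_n$ be independent standard logistic variables, and put $\xi_i=\ln r_i+\gamma_i$. Define

$$
U=\mathbb E\Big[\max_{y\in\{0,1\}^n}\xi\cdot y-\max_{y\in S}\xi\cdot y\Big].
$$

Each sample of this quantity costs one perturbed `MPE` call. The inequality $U\le\ell$ below is the bound of Hazan and Jaakkola [9], in the logistic form used in [10, 12]. The other inequality is in the spirit of [11, 12].

**Proposition 6.** For every theory and every $p$,

$$U\le\ell\le U+2\sqrt{nU}.$$

Hence, on every `MPE`-tractable language, one can compute in randomized polynomial time a number $\hat\ell$ such that $\hat\ell\le1+\ell\le4(1+\sqrt n)\,\hat\ell$ with probability at least $2/3$.

The proof is in Section 6.5. This estimator is very simple, yet no algorithm has a better exponent, even with full access to the theory.

**Theorem 7.** For every $\varepsilon>0$, there is a succinct language that is `MPE`- and `ThreshEnum`-tractable, and on which it is NP-hard to distinguish $\ell\le n^{\varepsilon}$ from $\ell\ge n^{1/2-\varepsilon}$. This holds at $p=(\tfrac12,\dots,\tfrac12)$.

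*Proof idea.* The valid states form two sets. The first has tiny probability but meets every subcube of moderate dimension. The second is either empty or fairly probable, depending on a formula. An optimizer only needs to inspect the second set near the unconstrained optimum, where at most one assignment of the formula is relevant. The complete proof is in Section 6.6.

## 5 A map of the complexity gap

Table 1 summarizes what holds for every language.

| Available in polynomial time | What follows | Limit |
|---|---|---|
| `PQE` to $cn$ significant bits | Semantic loss within $O(2^{-cn})$ | `MPE` can be NP-hard (Thm. 1) |
| `PQE` to $14n$ bits | Exact `PQE` (Prop. 2) | As in the next row |
| Exact `PQE` | `MPE` in time $2^{n/2}\,\mathrm{poly}$ (Thm. 3) | Optimal for black-box reductions (Thm. 4) |
| Exact `MPE` | $1+\ell$ within a factor $O(\sqrt n)$ (Prop. 6) | A factor $n^{1/2-\varepsilon}$ can be NP-hard (Thm. 7) |

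*Table 1: What counting and optimization yield about each other.*

On the languages of [1], conditioning at inference scales whenever the semantic loss does. The language of Theorem 1 shows the opposite pattern. The semantic loss and entropy regularization scale on it up to exponentially small errors. Exact conditioning at inference and conformal filtering do not, unless P = NP.

The languages of Theorems 1 and 7 are built for the purpose. They do not affect the entries of the map in [1], but they show that a new language needs separate arguments for its counting and optimization problems.

## 6 Proofs

### 6.1 Counting with high precision

In this section, we prove Theorem 1.

**Codes.** We use asymptotically good codes with efficient decoding, such as those of [7]. There is a constant $\delta>0$ such that messages of any length $k'$ can be encoded injectively into binary words of some length $m$, with $k'\le m=O(k')$. Encoding takes polynomial time, and so does unique decoding from fewer than $\delta m$ errors.

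Given $k$, pad messages of length $k$ with zeros to length $k'=\lceil(2k+6)/\delta\rceil$. This gives a map $E:\{0,1\}^k\to\{0,1\}^m$ that is decodable from fewer than $d=\lceil\delta m\rceil$ errors, where $d\ge2k+6$.

**The language.** A theory is a 3-CNF formula $\varphi$ on $k$ variables without repeated clauses. Its states are the pairs $(a,b)\in\{0,1\}^m\times\{0,1\}^m$, so that $n=2m$. We read $a$ and $b$ as integers whose first bit is the most significant. The theory accepts

$$
S=S_0\cup S_1,\qquad S_0=\{(a,b):a<b\},\qquad S_1=\{(E(x),E(x)):x\models\varphi\}.
$$

This language is succinct, and all its theories are satisfiable.

**Hardness.** The difference $a-b$ is an integer linear function of the state. It is zero on $S_1$ and negative on $S_0$. Take $p$ and $t$ from Lemma 1(a). An `MPE` solution lies on the diagonal iff $\varphi$ is satisfiable.

Likewise, the output of `ThreshEnum` is empty iff $\varphi$ is unsatisfiable. An output-polynomial algorithm would decide this, since it suffices to run it for the time allowed on an empty output.

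**The algorithm.** Fix any $p$. The set $S_0$ has an ordered decision diagram of size $O(m)$. Its union with an explicit list of diagonal states therefore has a small `d-DNNF`.

If $|p|\ge2^d$, we enumerate all $2^k$ assignments in polynomial time and take $S'=S$. Assume from now on that $|p|<2^d$.

Let $\pi_i$ be the law of $(a_i,b_i)$ under $P_p$, and let $\alpha_i=\pi_i(0,0)+\pi_i(1,1)$. Choose $z_i\in\{0,1\}$ to maximize $\pi_i(z_i,z_i)$, and put

$$u_i=\pi_i(1-z_i,1-z_i)/\alpha_i\le\tfrac12 .$$

Decode the word $z$. If there is an $x$ such that $E(x)$ is at distance less than $d$ from $z$ and $x\models\varphi$, let $S'=S_0\cup\{(E(x),E(x))\}$. Otherwise, let $S'=S_0$.

**The omitted mass.** The bits $a_j$ and $b_j$ are independent, so

$$
\pi_j(0,1)\ \ge\ \pi_j(0,1)\,\pi_j(1,0)=\pi_j(0,0)\,\pi_j(1,1)\ \ge\ \alpha_j^2u_j/2 .
$$

A pair belongs to $S_0$ if it agrees before position $j$ and has $(a_j,b_j)=(0,1)$. Hence, for every $j$,

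$$
P_p(S_0)\ \ge\ \frac{\alpha_j^2u_j}{2}\prod_{i<j}\alpha_i. \tag{1}
$$

Let $(v,v)\in S\setminus S'$. The set $I=\{i:v_i\ne z_i\}$ has at least $d$ elements. For each $j\in I$,

$$
P_p(v,v)\ \le\ \prod_i\alpha_i\prod_{i\in I}u_i\ \le\ 2^{1-d}\,u_j\prod_i\alpha_i .
$$

Dividing by (1) gives

$$
\frac{P_p(v,v)}{P_p(S_0)}\ \le\ 2^{2-d}\,\frac{\prod_{i>j}\alpha_i}{\alpha_j}\qquad(j\in I). \tag{2}
$$

We claim that the last fraction is at most $2$ for some $j\in I$. Put $X_j=1-\log_2\prod_{i\ge j}\alpha_i$. Then $X_{m+1}=1$, and $X_j\ge X_{j+1}$ for all $j$. If the fraction exceeds $2$ at $j$, then $X_j>2X_{j+1}$. If this happened for every $j\in I$, we would have $X_1>2^d$.

However, $\prod_i\alpha_i$ is the probability of a nonempty event, so it is at least $2^{-|p|}$. Thus $X_1\le1+|p|\le2^d$, which proves the claim.

By (2), each omitted state has probability at most $2^{3-d}P_p(S_0)$. There are at most $2^k$ such states, so

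$$
P_p(S\setminus S')\le2^{k+3-d}P_p(S_0)\le2^{-d/2}P_p(S')\le2^{-\delta n/4}P_p(S').
$$

We take $c=\delta/4$.

**The entropy.** Let $\beta\le2^{-cn}$ be the probability of $S\setminus S'$ conditioned on $S$. The entropy conditioned on $S$ is $h(\beta)+(1-\beta)H'+\beta H''$. Here $h$ is the binary entropy, and $H',H''\in[0,n\ln2]$ are the entropies conditioned on $S'$ and on $S\setminus S'$. This differs from $H'$ by $O(n2^{-cn})$. ∎

### 6.2 From linear precision to exact counting

In this section, we prove Proposition 2.

**Complex points.** Let $\zeta\in\mathbb C^n$ have coordinates of modulus at most $1$, computable to any precision. Put $u=\operatorname{Re}\zeta-\frac12$, $v=\operatorname{Im}\zeta$ and

$$f(s,t)=g_S(\tfrac12+su+tv),$$

so that $g_S(\zeta)=f(1,\mathrm i)$.

Consider the nodes $x_j=-\frac18+\frac{j}{4n}$ for $0\le j\le n$. When $s$ and $t$ are nodes, the argument of $g_S$ lies in $[\frac3{16},\frac{13}{16}]^n$. The partial derivatives of $g_S$ are bounded by $1$ in absolute value on the unit cube. After rounding the argument to $O(n)$ bits, the assumed algorithm therefore gives $f(s,t)$ within $2\cdot2^{-14n}$.

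For $|z|\le1$, the Lagrange basis polynomials $L_j$ of these nodes satisfy

$$
\sum_{j=0}^n|L_j(z)|\le\sum_{j=0}^n\frac{(9/8)^n(4n)^n}{j!\,(n-j)!}=\frac{(9n)^n}{n!}\le(9e)^n<2^{5n}.
$$

Interpolation in both variables thus gives $g_S(\zeta)$ within $2\cdot2^{-14n}\cdot2^{10n}\le1/8$.

**Small primes.** Let $D$ be the product of the denominators of $p$. Let $Q$ be a prime that does not divide $D$, and let $\tau$ generate $\mathbb F_Q^\times$. Modulo $Q$, each $p_i$ is either $0$ or a power $\tau^{e_i}$.

Substitute $0$ or $X^{e_i}$, accordingly, for the $i$-th variable of $g_S$, and reduce modulo $X^{Q-1}-1$. The result is an integer polynomial $G$ of degree less than $Q-1$, and $g_S(p)\equiv G(\tau)\pmod Q$.

We can compute $G$ within $1/8$ at every complex $(Q-1)$-th root of unity. The inverse Fourier transform is an average with coefficients of modulus $1$. With enough numerical precision, it gives each coefficient of $G$ within $1/4$. Rounding recovers $G$, and hence $g_S(p)$ modulo $Q$, in time polynomial in $Q$ and the input length.

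**Reconstruction.** The number $Dg_S(p)$ is an integer between $0$ and $2^{|p|}$. At most $|p|$ of the first $2|p|+1$ primes divide $D$. The others have polynomial magnitude, and their product exceeds $2^{|p|}$. The Chinese remainder theorem gives $Dg_S(p)$ exactly. ∎

### 6.3 A quadratic speed-up

In this section, we prove Theorem 3.

**Reduction to equality tests.** Take integer weights from Lemma 1(b), and replace each $w_i$ by $2^nw_i+2^{i-1}$. The new objective has a unique maximizer over $S$, and this maximizer solves `MPE`. It can be read from the optimal value modulo $2^n$, so it suffices to compute that value.

Let $w^{(j)}=\lfloor w/2^j\rfloor$ coordinatewise, and let $o_j=\max_{y\in S}w^{(j)}\cdot y$. For some polynomially bounded $j$, all entries of $w^{(j)}$ are $0$ or $-1$, and then $-n\le o_j\le0$. Moreover, $w^{(j)}-2w^{(j+1)}\in\{0,1\}^n$, so

$$2o_{j+1}\le o_j\le2o_{j+1}+n .$$

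We can therefore find $o_0$ with polynomially many tests of the form "is there $y\in S$ with $v\cdot y=\theta$?". The integers in $v$ and $\theta$ have polynomial length.

**One equality test.** Let $\Lambda=2^{\lceil n/2\rceil}$, and choose a prime $Q$ uniformly at random in $[\Lambda,2\Lambda]$. With $\omega=e^{2\pi\mathrm i/Q}$, we have

$$
C:=\big|\{y\in S:v\cdot y\equiv\theta\pmod Q\}\big|
=\frac1Q\sum_{j=0}^{Q-1}\omega^{-j\theta}\,Z_S(\omega^{jv_1},\dots,\omega^{jv_n}).
$$

Round the roots of unity to $O(n)$ bits and apply Lemma 2. This gives each term within $1/4$ at polynomial cost. We thus obtain $C$ exactly in time $2^{n/2}\,\mathrm{poly}(n,|p|)$.

Let $F$ be the set of all states of $\{0,1\}^n$ with $v\cdot y\equiv\theta\pmod Q$ and $v\cdot y\ne\theta$. A nonzero integer $v\cdot y-\theta$ has polynomially many prime divisors, while $[\Lambda,2\Lambda]$ contains $\Omega(\Lambda/n)$ primes. Hence $\mathbb E|F|\le2^{n/2}\,\mathrm{poly}(n,|p|)$.

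To list $F$, split the variables into two halves. Sort the assignments of the second half by their weight modulo $Q$, and then by their exact weight. For an assignment of the first half, the completions that lie in $F$ form an interval of this list with one subinterval removed. Binary search finds the endpoints. Listing $F$ therefore takes time $(2^{n/2}+|F|)\,\mathrm{poly}(n,|p|)$.

Finally, test each state of $F$ for membership in $S$, using Lemma 2. The number of $y\in S$ with $v\cdot y=\theta$ is $C-|F\cap S|$. This answer is correct for every choice of $Q$. ∎

### 6.4 Optimality of the quadratic speed-up

In this section, we prove Theorem 4. We write $\Delta$ for total variation distance and measure entropy in nats. Pinsker's inequality states that $2\Delta^2$ is at most the Kullback–Leibler divergence.

**The instances.** Identify states with pairs $(a,b)\in\{0,\dots,N-1\}^2$. If $n$ is odd, the remaining variable is $0$ in all valid states. Take $p$ and $t$ from Lemma 1(a) for the objective $b-a$.

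For each $a$, let $R_a$ be a uniformly random subset of $\{0,\dots,a-1\}$. These sets are chosen independently, and we call them the **rows**. Put

$$
S=\{(a,b):b\in R_a\},\qquad S^{(a)}=S\cup\{(a,a)\}.
$$

On $S^{(a)}$, the state $(a,a)$ is the unique `MPE` solution. It is also the only state above the threshold $t$.

We bound the success probability on $S^{(a)}$ when $a$ is uniform. By averaging, we may assume that the reduction is deterministic. We will also run it on $S$, stopping it if its cost would exceed $T$.

**Transcripts.** A transcript $\tau$ is the sequence of queries and answers of a run, and it determines the output. A query $q$ has at most $2^{|q|}+1\le4^{|q|}$ possible answers. By induction on the remaining cost, there are at most $4^T$ transcripts.

Let $\nu$ be the law of the transcript on $S$, and let $\nu_a$ be its law on $S^{(a)}$. Under $\nu$, the probability of naming $(a,a)$ is at most $1/N$ on average over $a$. It therefore suffices to prove

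$$
\frac1N\sum_a\Delta(\nu,\nu_a)\le3\sqrt{T/N}. \tag{3}
$$

**Sketches of rows.** Fix a transcript $\tau$ with queries $q^1,\dots,q^s$. Each query factors as $P_{q^j}(a,b)=u_j(a)\,v_j(b)$, where $v_j$ is the law of $b$. For $B\subseteq\{0,\dots,N-1\}$, define the **sketch**

$$
\sigma_\tau(B)=\Big(\sum_{b\in B}v_j(b)\Big)_{j\le s}.
$$

Its $j$-th coordinate takes at most $4^{|q^j|}$ values, so $\sigma_\tau$ takes at most $4^T$ values.

A set of states produces the transcript $\tau$ iff it gives the answers recorded in $\tau$ to the queries $q^1,\dots,q^s$. This condition depends on each row only through its sketch. Let $f_{a,\tau}(x)$ be the probability, over the other rows, that the condition holds when row $a$ has sketch $x$. Then

$$
\nu(\tau)=\mathbb E\,f_{a,\tau}\big(\sigma_\tau(R_a)\big),\qquad
\nu_a(\tau)=\mathbb E\,f_{a,\tau}\big(\sigma_\tau(R_a\cup\{a\})\big).
$$

For transcripts with $\nu(\tau)>0$, define two distances.

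- $A(a,\tau)$ is the distance between the law of $R_a$ and its conditional law given that the run on $S$ has transcript $\tau$.
- $M(a,\tau)$ is the distance between the laws of $\sigma_\tau(R_a)$ and $\sigma_\tau(R_a\cup\{a\})$. Here $\tau$ is fixed and $R_a$ is uniform, without conditioning.

**Comparing the two runs.** Let $\bar f=\min(f_{a,\tau},\nu(\tau))$. By Bayes' rule, $f_{a,\tau}(\sigma_\tau(\cdot))/\nu(\tau)$ is the density of the conditional law of $R_a$ with respect to its uniform law. Hence

$$
\mathbb E\,\bar f\big(\sigma_\tau(R_a)\big)=\nu(\tau)\big(1-A(a,\tau)\big).
$$

The function $\bar f$ takes values in $[0,\nu(\tau)]$. Changing the law of its argument gives

$$
\nu_a(\tau)\ \ge\ \mathbb E\,\bar f\big(\sigma_\tau(R_a\cup\{a\})\big)\ \ge\ \nu(\tau)\big(1-A(a,\tau)-M(a,\tau)\big).
$$

Summing the positive parts of $\nu(\tau)-\nu_a(\tau)$, we obtain

$$
\Delta(\nu,\nu_a)\le\mathbb E_{\tau\sim\nu}\big[A(a,\tau)+M(a,\tau)\big]. \tag{4}
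$$

**The transcript says little about a typical row.** The rows are independent, so $\sum_aI(R_a;\tau)\le H(\tau)\le T\ln4$. By the inequalities of Pinsker and Cauchy–Schwarz,

$$
\frac1N\sum_a\mathbb E_\tau A(a,\tau)\le\sqrt{\frac{T\ln2}{N}}. \tag{5}
$$

**A typical row masks its diagonal entry.** Fix $\tau$. Let $B$ be a single uniformly random subset of $\{0,\dots,N-1\}$. Let $\beta_a$ be the indicator of $a\in B$, and put

$$Y_a=\sigma_\tau\big(B\cap\{0,\dots,a-1\}\big).$$

Then $Y_{a+1}=Y_a+\beta_a\,\sigma_\tau(\{a\})$, and $\beta_a$ is independent of $Y_a$. Consequently,

$$I(\beta_a;Y_{a+1})=H(Y_{a+1})-H(Y_a).$$

The two conditional laws of $Y_{a+1}$ given $\beta_a$ are exactly the laws compared in $M(a,\tau)$. Each is at distance $M(a,\tau)/2$ from their average. Pinsker's inequality gives $I(\beta_a;Y_{a+1})\ge M(a,\tau)^2/2$. The sum over $a$ telescopes:

$$
\frac12\sum_aM(a,\tau)^2\le H(Y_N)\le T\ln4 .
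$$

Thus, for every $\tau$,

$$
\frac1N\sum_aM(a,\tau)\le2\sqrt{\frac{T\ln2}{N}}. \tag{6}
$$

Inequalities (4), (5) and (6) imply (3). ∎

### 6.5 Approximating the semantic loss

In this section, we prove Proposition 6.

**Lower bound on the loss.** A standard logistic variable $\gamma$ satisfies $\mathbb E\max(a,b+\gamma)=\ln(e^a+e^b)$. This remains true when one of $a,b$ is $-\infty$. The unconstrained maximum in the definition of $U$ therefore has expectation $\sum_i\ln(1+r_i)$.

For the constrained maximum, move the expectation over $\gamma_2,\dots,\gamma_n$ inside the maximum over $y_1$. This can only decrease the value. Induction on $n$ and the same identity give $\mathbb E\max_{y\in S}\xi\cdot y\ge\ln Z_S(r)$. Hence $U\le\ell$.

**Upper bound on the loss.** Let $d(\xi,y)$ be the sum of $|\xi_i|$ over the indices where $y_i\ne\mathbf 1[\xi_i>0]$. Then $U=\mathbb E\min_{y\in S}d(\xi,y)$.

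We have $\Pr[\xi_i>0]=p_i$, and the density of $\xi_i$ at $x$ is at most $p_i(1-p_i)e^{|x|}$. Write $P_i(y_i)$ for the $i$-th factor of $P_p(y)$, and note that $p_i(1-p_i)\le P_i(y_i)$. For every $\lambda>1$,

$$
\mathbb E\,e^{-\lambda d(\xi,y)}\le\prod_i\Big(P_i(y_i)+\frac{p_i(1-p_i)}{\lambda-1}\Big)\le P_p(y)\,e^{n/(\lambda-1)} .
$$

By Jensen's inequality,

$$
e^{-\lambda U}\le\mathbb E\max_{y\in S}e^{-\lambda d(\xi,y)}\le\sum_{y\in S}\mathbb E\,e^{-\lambda d(\xi,y)}\le P_p(S)\,e^{n/(\lambda-1)} .
$$

Thus $\ell\le\lambda U+n/(\lambda-1)$. The infimum of the right side over $\lambda>1$ is $U+2\sqrt{nU}$. Since $2\sqrt U\le1+U$, it follows that $1+\ell\le(1+\sqrt n)(1+U)$.

**Estimation.** The function $\min_{y\in S}d(\xi,y)$ is $1$-Lipschitz in each coordinate of $\xi$. By the Efron–Stein inequality, its variance is at most $n\pi^2/3$.

Replace each $\xi_i$ by the logarithm of a rational number, with error at most $1/(20n)$. This changes the function by at most $1/20$. With high probability, the rationals have polynomial length, and one `MPE` call then evaluates the function.

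The average $\hat U$ of $O(n)$ samples is thus within $1/4$ of $U$ with probability at least $2/3$. We take $\hat\ell=\hat U+1/2$. ∎

### 6.6 Hardness of the semantic loss

In this section, we prove Theorem 7.

**Parameters.** Fix an integer $s\ge2$, to be chosen according to $\varepsilon$. A theory is a 3-CNF formula $\varphi$ without repeated clauses on $k$ variables. By adding unused variables, we assume that $k$ is a large power of two. Put

$$b=k^s,\qquad n=256\,k\,b^2 .$$

The theory accepts $S=S_0\cup S_1$, defined as follows.

**The set $S_0$.** Identify the $n$ coordinates with the field $\mathbb F_n$. For $\alpha\neq0$ and $\beta$ in this field, let $h_{\alpha,\beta}(i)$ consist of the first $\log_2b$ bits of $\alpha i+\beta$. Each of these fewer than $n^2$ functions splits the coordinates into $b$ **buckets** of equal size.

Call a bucket **odd** for $y$ if $y$ has an odd number of ones in it. Let $S_h$ be the set of states with at most $b/4$ odd buckets under $h$, and let $S_0=\bigcup_hS_h$.

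Under the uniform distribution, the parities of the buckets are independent fair bits. Hoeffding's inequality gives

$$P_{1/2}(S_0)\le n^2e^{-b/8}. \tag{7}$$

*Claim.* For every state $z$ and every set $F$ of at least $4b$ coordinates, some state of $S_0$ agrees with $z$ outside $F$.

To prove the claim, choose $h$ at random. Let $X$ be the number of elements of $F$ in a given bucket, so that $\mathbb EX=|F|/b\ge4$. For $i\ne i'$, the pair $(\alpha i+\beta,\alpha i'+\beta)$ is uniform over pairs of distinct elements. The indicators that sum to $X$ therefore have nonpositive covariances, and $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\Pr[X=0]\le1/4$.

Hence, for some $h$, at most $b/4$ buckets miss $F$. Starting from $z$, flip one coordinate of $F$ in each odd bucket that meets $F$. The resulting state belongs to $S_h$, which proves the claim.

**The set $S_1$.** Split the coordinates into $k$ fixed **blocks** of size $256b^2$. Let $m_j(y)$ be the number of ones minus the number of zeros of $y$ in block $j$.

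For $x\in\{0,1\}^k$, let $C_x$ be the set of states such that, for every $j$, we have $m_j(y)\ge8b$ if $x_j=1$ and $m_j(y)\le-8b$ if $x_j=0$. Put

$$S_1=\bigcup_{x\models\varphi}C_x .$$

For a uniform state, $\mathbb E\,m_j^2=256b^2$ and $\mathbb E\,m_j^4\le3(256b^2)^2$. The Paley–Zygmund inequality gives $\Pr[|m_j|\ge8b]\ge3/16$. The variables $m_j$ are symmetric and independent, so

$$P_{1/2}(C_x)\ge(3/32)^k\ge e^{-3k}. \tag{8}$$

**Tractability of `MPE`.** Given any $p$, let $z$ be a most probable state of the whole cube. Flipping coordinate $i$ away from $z_i$ multiplies the probability by a factor of at most $1$, which does not depend on the other coordinates. We call a flip cheaper when this factor is larger. The algorithm returns the most probable of the following candidates.

1. For each $h$, a most probable state of $S_h$. If $z$ has $o$ odd buckets, then $\max(0,o-b/4)$ of them must be made even. The best way to repair a bucket is its cheapest flip, and we repair the cheapest buckets.
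2. If all $m_j(z)$ are nonzero and their signs define an assignment $x\models\varphi$, a most probable state of $C_x$. In each block, we flip the cheapest coordinates that differ from $x_j$ until the constraint holds.

These candidates are valid, and they are computed in polynomial time. The first family contains an optimal state of $S_0$.

Now let $y\in C_x$ with $x\models\varphi$, and let $F$ be the set of coordinates where $y$ differs from $z$. There are two cases.

- If $|F|\ge4b$, the claim gives a state of $S_0$ obtained from $z$ by flipping a subset of $F$. That state is at least as probable as $y$.
- If $|F|<4b$, then $|m_j(y)-m_j(z)|<8b$ for every $j$. The signs of the $m_j(z)$ are then exactly those prescribed by $x$, so the second candidate is at least as probable as $y$.

The algorithm is therefore correct. The language is `MPE`-tractable, and hence `ThreshEnum`-tractable.

**The gap.** If $\varphi$ is satisfiable, (8) gives $\ell\le3k$. If it is not, then $S=S_0$, and (7) gives $\ell\ge b/8-2\ln n$.

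We have $k=\Theta(n^{1/(2s+1)})$ and $b=\Theta(n^{s/(2s+1)})$. For $s$ large enough in terms of $\varepsilon$, and for all large $k$, the first bound is at most $n^\varepsilon$ and the second is at least $n^{1/2-\varepsilon}$. ∎

## 7 Related work

**Easy counting and hard optimization.** Weaker forms of counting were already known not to imply optimization. Systems of parity constraints have easy unweighted counting and NP-hard `MPE` [16], but `PQE` is hard on them as well [14]. Knapsack constraints have an approximation scheme for counting [13] and NP-hard `MPE`. They are the closest predecessor of Theorem 1, which raises the guaranteed precision from a logarithmic to a linear number of bits.

Arithmetic circuits without determinism have easy marginals and hard `MPE` [15]. In that setting each state carries its own coefficient, whereas a theory only accepts or rejects a state. Broadrick et al. [14] separate several forms of tractable marginalization. Their strongest form, restricted to Boolean functions, is exact `PQE`.

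**Black-box reductions.** Oracle access to a multilinear polynomial was studied in [22] for summation, and it underlies algebrization [21]. The queries of Section 6.4 are a special case of the vector-matrix-vector queries of [23], and the information inequalities used there are standard. The specific difficulty in Theorem 4 is that one query already counts $S$ exactly, so a state can only be hidden by other states.

Theorem 3 combines four known techniques: the reduction of optimization to equality tests [20], coefficient extraction with roots of unity [18], the subtraction of false positives modulo a prime [19], and the meet-in-the-middle method [17].

**Counting by random optimization.** Barvinok and Samorodnitsky [11, 12] bound the size of a set from both sides using random linear optimization. Hazan and Jaakkola [9] developed perturbation bounds for partition functions. Proposition 6 belongs to this line of work. Those papers analyze particular estimators, while Theorem 7 applies to every polynomial-time algorithm.

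Hashing methods [24] obtain constant-factor estimates from optimization calls. They add parity constraints to the theory, and Theorem 7 shows that `MPE`-tractability of the original language cannot replace those calls.

## 8 Conclusion

We have quantified the complexity gap of probabilistic reasoning in both directions. Counting with exponentially small relative error is compatible with NP-hard optimization. Exact counting gives a quadratic speed-up for optimization, and no more when it is used as a black box. Optimization determines one plus the semantic loss within a factor $O(\sqrt n)$, and this exponent is optimal unless NP = RP.

The main remaining question is whether, under a standard assumption and without an oracle, some language is exactly `PQE`-tractable but not `MPE`-tractable. By Corollary 5, a proof that no such language exists cannot relativize. By Remark 2, an NP-hard example based on arithmetic circuits would prove `PosSLP` NP-hard. It would also be useful to know whether the behavior of Theorem 1 occurs in a language that arises in practice.
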